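# Tight Bounds on the Truncation Bias of the Natural Policy Gradient Primal-Dual Method for Safe RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** In safe reinforcement learning from human feedback (Safe RLHF), an infinite horizon discounted objective must be optimized from judgments on trajectories of finite length $H$. We determine, up to absolute constants, the error that this causes in the natural policy gradient primal-dual method of Liu, Kline and Wei (2026). Let $B=1/(1-\gamma)$, let $\xi\le B/4$ be the Slater margin, let $\eta$ be the step size on the logits, and put $\Delta=\gamma^{H+1}B^2/\xi$. With unlimited feedback, the worst-case limiting optimality gap is
$$\Theta\big(\min\{B,\ \Delta+B\Delta\min\{1,\eta\Delta\}\}\big)$$
for all values of the four parameters. The upper bound saves a factor $B$ over analyses that treat truncation as an arbitrary evaluation error. The lower bound uses a deterministic environment in which truncation makes the policy play rock–paper–scissors against itself forever. At the published step size, a truncation error of 1 can make every iterate violate the safety constraint by $\Omega(B)$. A smaller step removes this amplification and keeps the $1/\sqrt T$ rate.

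## 1 Introduction

Large language models are commonly aligned by asking people to compare sampled interactions. Safe RLHF (Dai et al., 2023) collects separate judgments of helpfulness and harmlessness, and maximizes the first subject to a constraint on the second.

Liu, Kline and Wei (2026) pose this task as a discounted constrained Markov decision process (CMDP). Their algorithm NPGPD-HF shows trajectories of length $H$ to $M$ evaluators and turns the votes into advantage estimates. After $T$ iterations, their stated bound on the optimality gap and the constraint violation is
$$\mathcal O\Big(\frac1{\sqrt T}+L\sqrt{\frac{\log M}{M}}+\frac{\gamma^H}{1-\gamma}\Big),$$
where $L$ is a constant of the preference model. More iterations and more evaluators shrink the first two terms. The third is fixed by how much an evaluator can read.

However, the notation hides powers of the horizon and the Slater margin, and these decide how long the trajectories must be. Existing upper bounds treat truncation as an arbitrary error in the advantage. The classical lower bounds for arbitrary errors do not apply, because the truncation error is determined by the environment and the current policy. In this paper we find the true size of the third term.

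**Summary of contribution:**

We prove an upper bound for every primal step size (Theorem 3.1). It rests on the fact that a truncated action value is the exact action value of a slightly different reward.

We prove a matching lower bound on the optimality gap, and on the constraint violation when the margin is small (Theorem 4.1). The instances have four actions and $O(H+1)$ states, and they do not depend on $T$.

Both bounds specialize to natural policy gradient (NPG) without constraints (Corollary 4.1). There the truncation term is of order $\gamma^{H+1}/(1-\gamma)^2$ for large steps and $\gamma^{H+1}/(1-\gamma)$ for small steps. Each is one power of the horizon below the best bound we know of (Appendix A).

## 2 Preliminary

**Infinite Horizon Discounted CMDP:** We consider a finite CMDP $(S,A,P,r,g,b,\gamma,\rho)$ with reward $r$ and utility $g$ in $[0,1]$, and $0<\gamma<1$. For a stationary policy $\pi$ and $f:S\times A\to\mathbb R$, let
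$$Q_f^{\pi,H}(s,a)=\mathbb E^\pi\Big[\sum_{j=0}^H\gamma^jf(s_j,a_j)\,\Big|\,s_0=s,\ a_0=a\Big],\qquad V_f^{\pi,H}(s)=\langle\pi,Q_f^{\pi,H}\rangle_s,$$
where $\langle\pi,Q\rangle_s=\sum_a\pi(a|s)Q(s,a)$. We omit $H$ when it is infinite.

**Problem Formulation:** The goal is to maximize $V_r^\pi(\rho)$ subject to $V_g^\pi(\rho)\ge b$. Let $\pi^\star$ be optimal, with value $V_r^\star$. For iterates $\pi_t$, define
$$\mathrm{Gap}_T=V_r^\star-\frac1T\sum_{t<T}V_r^{\pi_t}(\rho),\qquad \mathrm{Vio}_T=b-\frac1T\sum_{t<T}V_g^{\pi_t}(\rho).$$
We write
$$B=\frac1{1-\gamma},\qquad \delta=\gamma^{H+1}B,\qquad G=B-\delta.$$
Thus truncation lowers a value of $r$ or $g$ by at most $\delta$, and $G$ is the largest truncated return. We take $0\le b\le G$.

**Assumption 2.1 (Slater condition).** Some policy satisfies $V_g^\pi(\rho)\ge b+\xi$, where $\xi>0$.

**Lemma 2.1 (Ding et al., 2020).** Under Assumption 2.1 there is $\lambda^\star\in[0,B/\xi]$ such that $V_r^\pi(\rho)+\lambda^\star(V_g^\pi(\rho)-b)\le V_r^\star$ for all $\pi$.

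We put $\Delta=B\delta/\xi$, the truncation error multiplied by this bound on $\lambda^\star$.

## 3 An Upper Bound for NPGPD-HF

### 3.1 Algorithm

Each iteration of NPGPD-HF estimates $Q^{\pi,H}-V^{\pi,H}$ for $r$ and $g$, as well as $V_g^{\pi,H}(\rho)-b$. Each estimate inverts a link function on the votes of $M$ evaluators and averages over $N$ samples.

To isolate truncation, we study the method with these quantities known exactly. It starts from the uniform policy and $\lambda_0=0$, and iterates
$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\eta\,Q^{\pi_t,H}_{r+\lambda_tg}(s,a)\big),\qquad \lambda_{t+1}=\mathcal P_{[0,2B/\xi]}(\lambda_t-\eta_2h_t).\tag{1}$$
Here $\mathcal P$ is projection, $h_t=V_g^{\pi_t,H}(\rho)-b$, $\eta_2=(1-\gamma)/\sqrt T$ and $\eta=\eta_1B$. Liu et al. take $\eta_1=2\log|A|$.

Suppose the links are continuous and strictly increasing on $[-G,G]$, as in the Bradley–Terry model. The estimates are then consistent as $M,N\to\infty$, uniformly in the policy, and the update is continuous. For fixed $T$, the sampled iterates therefore converge in probability to (1). So our lower bounds apply to the $H$ term of any guarantee for the sampled algorithm whose other terms vanish as $M$, $N$ and then $T$ grow.

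### 3.2 Analysis

Define
$$\mathcal F(x)=x+Bx\min\{1,\eta x\}.$$

**Theorem 3.1.** Under Assumption 2.1, for every $\eta_1>0$, the iterates (1) satisfy
$$\mathrm{Gap}_T\le6\mathcal F(\Delta)+\varepsilon_T,\qquad \mathrm{Vio}_T\le\frac\xi B\big(6\mathcal F(\Delta)+\varepsilon_T\big),$$
where
$$\varepsilon_T=\frac{\log|A|}{\eta_1T}+\frac{6B^3}{\xi T}+\frac{3B^2+2B^3/\xi^2}{\sqrt T}.$$

The proof is in Appendix D.

**Insights:** The first part of $\mathcal F$ accounts for the unseen tail of a trajectory. The second arises because the tail changes when the policy moves. Only the second depends on the step size, and it can be removed.

**Corollary 3.1.** With $\eta_1=1/\sqrt T$, we have $\mathrm{Gap}_T\le6\Delta+O(1/\sqrt T)$ and $\mathrm{Vio}_T\le6\delta+O(1/\sqrt T)$. The hidden constants depend only on $\gamma$, $\xi$ and $|A|$.

## 4 A Matching Lower Bound

### 4.1 Construction

The main component is a deterministic environment that we call the *maze*. It has actions $\{0,1,2,3\}$ and parameters $\alpha\in[0,1]$ and $\beta\in[0,1/2]$. For $H+1\ge56$, put
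$$n=\lfloor2(H+1)/7\rfloor,\qquad m=H+1-3n,\qquad\text{so that}\qquad m\ge n-m\ge(H+1)/14.$$
All rewards are $1$ and all utilities are $1/2$, except where Steps 2 and 4 say otherwise.

**Step 1: Divide time into rounds.** There is a decision state for each word $w$ of length at most three over the symbols $\{1,2,3\}$. The empty word is denoted by $o$. Action $a\in\{1,2,3\}$ at $w$ starts a round of $n$ steps, of which the decision itself is step $0$. The round follows its own path, where actions have no effect. It leads to the word formed by the last three symbols of $wa$, or to $wa$ if that is shorter. At $w\ne o$, action $0$ is a copy of action $1$.

**Step 2: Lend utility and take it back.** If $|w|=3$, step $j$ of the round has utility $\frac12+\phi(wa)\,\omega_j$, where $|\phi|\le1$ and
$$\omega_j=\frac{\gamma^m(1-\gamma^{n-m})}{2(1-\gamma^m)}\quad(0\le j<m),\qquad \omega_j=-\frac12\quad(m\le j<n).$$
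Then $|\omega_j|\le\frac12$ and $\sum_{j<n}\gamma^j\omega_j=0$. Thus $\phi$ does not affect the discounted utility of a complete round.

**Step 3: Choose the game.** Reading symbols modulo 3, set
$$\phi(a\,a_1a_2a_3)=\mathbf 1\{a_1=a-1\}-\mathbf 1\{a_1=a+1\}-\tfrac14\mathbf 1\{a_1=a\}\big(\mathbf 1\{a_2=a_3\}-\tfrac38\big).$$
When $a_1,a_2,a_3$ are independent with law $p$, its expectation is
$$F_a(p)=p_{a-1}-p_{a+1}-\mu(p)\,p_a,\qquad \mu(p)=\tfrac14\big(\|p\|_2^2-\tfrac38\big).\tag{2}$$
This is rock–paper–scissors with an extra term that pushes $p$ away from both the center and the boundary of the simplex.

**Step 4: Add a waiting action.** At $o$, action $0$ stays at $o$, with reward $1-\alpha$ and utility $\frac12+\beta$.

The true values at $o$ depend only on the waiting probability $q=\pi(0|o)$:
$$V_r^\pi(o)=B-\frac{\alpha q}{1-\gamma q},\qquad V_g^\pi(o)=\frac B2+\frac{\beta q}{1-\gamma q}.\tag{3}$$

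### 4.2 Analysis

**Theorem 4.1.** There is an absolute constant $c>0$ for which the following holds. In both parts, the CMDP satisfies Assumption 2.1, has deterministic transitions, four actions and $O(H+1)$ states, and does not depend on $T$.

(a) For all $\gamma\in(0,1)$, $H\ge0$, $\eta>0$ and $0<\xi\le B/4$, there is a CMDP on which (1) has
$$\liminf_{T\to\infty}\mathrm{Gap}_T\ge c\min\{B,\mathcal F(\Delta)\}.$$

(b) If $\eta\ge1$, $\max\{1-\gamma,\gamma^{H+1}\}\le c$ and $\xi\le cB\min\{1,\delta\}$, there is a CMDP on which every iterate of (1) has
$$b-V_g^{\pi_t}(\rho)\ge cB\min\{1,\delta\}.$$

The proof is in Appendix C. Gap and violation never exceed $B$, so both parts match Theorem 3.1.

**Insights:** A trajectory from a decision state is cut in its fourth round, after the loan and before the repayment. Evaluators therefore report the payoffs (2), and the policy cycles. A learner with a finite step size lags behind this cycle, so its mixture of the three exits from $o$ earns less than the best exit. Waiting is valued by what the current policy does next, so it inherits that loss. This can hide a gain of $\beta$ per step, which is $B\beta$ in total.

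For $|A|=4$ and the published step size, the worst-case limiting gap has four regimes:

| Range | $\Delta\le B^{-2}$ | $B^{-2}\le\Delta\le B^{-1}$ | $B^{-1}\le\Delta\le1$ | $\Delta\ge1$ |
|---|---|---|---|---|
| Order of the gap | $\Delta$ | $B^2\Delta^2$ | $B\Delta$ | $B$ |

For example, take $\xi=B/4$ and ask for a limiting gap of at most $\epsilon B$, with $\epsilon$ small and fixed. The published step size needs $H=(1+o(1))B\log B$ as $\gamma\to1$. With the step size of Corollary 3.1, $H\ge B\log(24/\epsilon)$ suffices.

**Corollary 4.1 (No constraint).** Run the primal update in (1) on an MDP, with $\lambda_t=0$ and step sizes $\eta^{(t)}>0$.

(i) If the steps are nondecreasing and at most $\eta\le\infty$, then
$$\mathrm{Gap}_T\le2\mathcal F(\delta)+\frac{B\log|A|/\eta^{(0)}+2B^2}{T}.$$

(ii) For all $\gamma,H$ and finite $\eta>0$, there is an MDP on which every iterate has gap at least $c\min\{B,\mathcal F(\delta)\}$, for an absolute $c>0$. This holds for all steps $\eta^{(t)}\ge\eta$, including adaptive ones.

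## 5 Conclusion

We have determined how truncation affects the optimality gap of NPGPD-HF, as a function of trajectory length, discount factor, Slater margin and step size. Large steps can amplify the bias by one factor of the horizon and no more, and small steps remove the amplification.

We have not shown that the violation bound is tight for margins larger than those in Theorem 4.1(b). Our results also do not address the terms due to finite $M$ and $N$, or the zeroth-order method of Liu et al.

## A Related work

**RLHF.** NPGPD-HF combines the method of Ding et al. (2020) with the link inversion of Zhang and Ying (2025). The explicit truncation term in the appendix of Liu et al. (2026) has order $B\Delta$. As we read it, a factor $B$ on the advantage error is dropped when their one-step improvement lemma is applied, so their argument supports order $B^2\Delta$.

Chen et al. (2026) include the truncation error in their confidence widths. Assmus et al. (2026) study segment length when evaluators can estimate the value of the final state. Delayed-reward examples with loss of order $\delta$ are folklore, and Nidadala and Guthi (2026) give related examples.

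**Policy Optimization with Inexact Evaluation.** For arbitrary evaluation errors of size $\delta$, approximate policy iteration loses order $B^2\delta$, and this is tight (Bertsekas and Tsitsiklis, 1996). Bounds for policy mirror descent with large steps and truncated rollouts also carry a term of at least this order (Xiao, 2022; Johnson et al., 2023). With small steps, the state-by-state regret argument of Even-Dar et al. (2009) and Agarwal et al. (2021) gives $B\delta$. We use that argument and the primal-dual accounting of Ding et al. The saved factor $B$ comes from Lemmas B.2 and B.3.

**Learning in Games.** The relative entropy potential in Lemma B.5 follows Bailey and Piliouras (2018), who showed that multiplicative weights moves away from interior equilibria of zero-sum games. Chotibut et al. (2020) found non-vanishing regret at large steps in congestion games. We need one game that forces regret for every sequence of steps, because the multiplier keeps changing the effective step size.

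## B Supporting Lemmas

**Lemma B.1 (Kakade and Langford, 2002).** For all $f,\pi,\pi'$ and $s$,
$$V_f^{\pi'}(s)-V_f^\pi(s)=\mathbb E^{\pi'}\Big[\sum_{j\ge0}\gamma^j\langle\pi'-\pi,Q_f^\pi\rangle_{s_j}\,\Big|\,s_0=s\Big].$$

**Lemma B.2.** If $0\le f\le R$, then for each $\pi$ there is $e:S\times A\to[0,R\gamma^{H+1}]$ with $Q_f^{\pi,H}=Q^\pi_{f-e}$.

*Proof.* Let $P_\pi$ be the transition matrix on state–action pairs, and take $e=(\gamma P_\pi)^{H+1}f$. Then $\sum_{j\le H}(\gamma P_\pi)^jf=\sum_{j\ge0}(\gamma P_\pi)^j(f-e)$. ∎

The next lemma bounds the apparent gain of one update by its true gain.

**Lemma B.3.** Let $0\le f\le R$, let $\pi$ have full support, and put $Q=Q_f^{\pi,H}$ and $\pi'\propto\pi\exp(\eta Q)$. For all $s$,
$$\langle\pi'-\pi,Q\rangle_s\le2\big(V_f^{\pi'}(s)-V_f^\pi(s)\big)+2R\delta\min\{1,\eta R\delta/4\}.$$

*Proof.* Write $I(s)$ for the left side. The form of the update gives
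$$\eta I(s)=\mathrm{KL}_s(\pi'\|\pi)+\mathrm{KL}_s(\pi\|\pi')\ge\mathrm{KL}_s(\pi'\|\pi)\ge0,$$
where $\mathrm{KL}_s$ compares the action distributions at $s$. Fix $s$ and let $J=\mathbb E^{\pi'}[\sum_j\gamma^jI(s_j)\mid s_0=s]$, so that $J\ge I(s)$. Lemmas B.1 and B.2, applied to $f-e$, give
$$J=\big(V_f^{\pi'}(s)-V_f^\pi(s)\big)-\big(V_e^{\pi'}(s)-V_e^\pi(s)\big).\tag{4}$$

Let $\tau$ be an independent time with $\mathbb P(\tau\ge j)=\gamma^j$. Under either policy, $V_e(s)$ is the expectation of $B\,e(s_\tau,a_\tau)\in[0,R\delta]$. By the chain rule, the relative entropy between the two laws of the trajectory stopped at $\tau$ is
$$\mathbb E^{\pi'}\sum_j\gamma^j\,\mathrm{KL}_{s_j}(\pi'\|\pi)\le\eta J.$$
Pinsker's inequality now yields
$$|V_e^{\pi'}(s)-V_e^\pi(s)|\le R\delta\min\{1,\sqrt{\eta J/2}\}\le\frac J2+R\delta\min\{1,\eta R\delta/4\}.$$
Insert this in (4) and rearrange. ∎

The remaining lemmas concern the maze. In them, the primal update may use any multipliers $\lambda_t\ge0$ and any steps $\eta^{(t)}>0$.

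**Lemma B.4.** Put $\zeta=\frac\delta2(1-\gamma^{n-m})$. At iteration $t$, all decision states other than $o$ choose their symbol from the same law $p_t$. For every decision state $w$ and every $a\in\{1,2,3\}$,
$$Q_r^{\pi_t,H}(w,a)=G,\qquad Q_g^{\pi_t,H}(w,a)=\frac G2+\zeta F_a(p_t).\tag{5}$$
Moreover, with $\kappa_t=\eta^{(t)}\lambda_t\zeta$,
$$p_0=(\tfrac12,\tfrac14,\tfrac14),\qquad p_{t+1}(a)\propto p_t(a)\exp(\kappa_tF_a(p_t)).\tag{6}$$

*Proof.* The uniform policy gives the stated $p_0$. Assume that the law is common at iteration $t$. A trajectory from $(w,a)$ never visits $o$ after time $0$. Since $H+1=3n+m$, it consists of three complete rounds and $m$ steps of a fourth.

The terms involving $\phi$ cancel in each complete round. In the fourth round they contribute
$$\phi(aa_1a_2a_3)\,\gamma^{3n}\sum_{j<m}\gamma^j\omega_j=\zeta\,\phi(aa_1a_2a_3),$$
where $a_1,a_2,a_3$ are independent with law $p_t$. This proves (5). These values do not depend on $w$, so every $w\neq o$ makes the update (6). ∎

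For a law $p$ on the symbols, define
$$D_t(p)=\log\sum_ap(a)\exp(\kappa_tF_a(p_t))-\kappa_t\sum_ap(a)F_a(p_t).$$
With $p^u\propto p\exp(uF(p_t))$, Taylor's formula gives
$$D_t(p)=\int_0^{\kappa_t}(\kappa_t-u)\operatorname{Var}_{p^u}(F(p_t))\,du\ \ge0.\tag{7}$$

**Lemma B.5.** Let $\psi(\kappa)=\min\{\kappa,\kappa^2\}$. There is an absolute $c_0>0$ such that, for every sequence $\kappa_t\ge0$ and every $T$, the iterates (6) satisfy
$$\sum_{t<T}D_t(p_t)\ge c_0\sum_{t<T}\psi(\kappa_t).$$

*Proof.* Norms are Euclidean. Write $D_t=D_t(p_t)$, $\mu_t=\mu(p_t)$ and $x_t=p_t-\frac13\mathbf 1$. Then $\mu_t=\frac14(\|x_t\|^2-\frac1{24})\le\frac5{32}$.

Let $(Kx)_a=x_{a-1}-x_{a+1}$. For vectors with zero sum, $Kx\perp x$ and $\|Kx\|^2=3\|x\|^2$. Let $\theta_t$ be the logits of $p_t$, normalized to have zero sum. Then
$$\theta_{t+1}=\theta_t+\kappa_t(Kx_t-\mu_tx_t).$$
Define
$$\Phi_t=\log\Big(\frac13\sum_a\exp\theta_t(a)\Big)=-\frac13\sum_a\log(3p_t(a)).$$
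As a function of $\theta$, this is nonnegative, vanishes only at $0$, and has compact sublevel sets. Direct substitution gives
$$\Phi_{t+1}-\Phi_t=D_t-\kappa_t\mu_t\|x_t\|^2.\tag{8}$$

*The iterates avoid the center.* If $\mu_t\le0$, then $\Phi_{t+1}\ge\Phi_t$ by (8).

If $\mu_t>0$, then $\|\theta_t\|\ge\|x_t\|>1/5$, because softmax is 1-Lipschitz. The vectors $x_t$ and $\theta_t$ have zero sum, and their coordinates are in the same order. Up to a permutation, both lie in the cone spanned by $(2,-1,-1)$ and $(1,1,-2)$, whose angle is $60^\circ$. The vector $v=x_t+\frac{\mu_t}3Kx_t$ is orthogonal to $Kx_t-\mu_tx_t$, so
$$\langle v,\theta_{t+1}\rangle=\langle v,\theta_t\rangle\ge\Big(\frac12-\frac{\mu_t}{\sqrt3}\Big)\|x_t\|\|\theta_t\|\ge0.4\,\|x_t\|\|\theta_t\|.$$
Since $\|v\|\le1.1\|x_t\|$, we get $\|\theta_{t+1}\|\ge1/15$. By induction, $\Phi_t\ge\Phi_*$ for all $t$, with an absolute $\Phi_*>0$.

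*A potential argument.* Put $\Psi_t=\max\{\Phi_t-2,0\}$, so that $\Psi_0=0$. We show that
$$\Psi_{t+1}-\Psi_t\le CD_t-\psi(\kappa_t)/900\tag{9}$$
for an absolute $C\ge1$. Summing (9) proves the lemma.

Suppose first that $\Phi_t\ge3$. Then $\min_ap_t(a)<0.02$, so $\|p_t\|^2\ge0.48$ and $\mu_t\|x_t\|^2\ge1/300$. If $\Phi_{t+1}\ge2$, then (9) follows from (8). Otherwise, (8) and $\Phi_{t+1}\ge0$ give
$$\Psi_{t+1}-\Psi_t=2-\Phi_t\le-\frac{\Phi_t}3\le\frac13\Big(D_t-\frac{\kappa_t}{300}\Big).$$

Suppose next that $\Phi_t<3$. On the compact set $\{\Phi_*\le\Phi\le3\}$, the quantity
$$\operatorname{Var}_p(F(p))\ge3\|x\|^2\min_ap(a)$$
is bounded away from zero. Since $|F_a|\le1$, (7) gives $D_t\ge c'\kappa_t^2$ for $\kappa_t\le1$, with an absolute $c'>0$. Also, $D_t$ is convex in $\kappa_t$ and vanishes at $0$. Hence $D_t\ge c'\psi(\kappa_t)$ for all $\kappa_t$.

If $\mu_t\ge0$, then $\Psi_{t+1}-\Psi_t\le D_t$. If $\mu_t<0$, then $\min_ap_t(a)>1/8$ and $\Phi_t<1$, so (8) gives $\Psi_{t+1}\le D_t+\max\{\kappa_t-1,0\}$. In either case,
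$$\Psi_{t+1}-\Psi_t\le D_t+\psi(\kappa_t)\le(1+2/c')D_t-\psi(\kappa_t).\qquad∎$$

We now show that the waiting action is never learned. Put $c_1=\min\{c_0/384,\,1/100\}$.

**Lemma B.6.** Suppose $\gamma^{H+1}\le1/100$, and let $\underline\lambda>0$ and $\beta$ satisfy
$$\gamma^{H+1}\le\beta\le\min\Big\{\frac12,\ \frac1{3\underline\lambda},\ c_1\delta\min\{1,\eta\underline\lambda\delta\}\Big\}.$$
Then the maze with $\alpha=3\underline\lambda\beta$ is well defined. For all multipliers $\lambda_t\ge0$ and steps $\eta^{(t)}\ge\eta$, we have $q_t:=\pi_t(0|o)\le1/4$ for every $t$.

*Proof.* The hypotheses give $\gamma^{H+1}\le c_1\delta$, so $B\ge100$. Hence $H+1\ge(B-1)\log100\ge56$. Also $\gamma^{n-m}\le100^{-1/14}<3/4$, so $\delta/8\le\zeta\le\delta/2$.

Let $\tilde p_t$ be the law of the action at $o$, given that it is not $0$. By (5), $\tilde p_t$ is proportional to $p_t$ reweighted by $(\frac12,1,1)$. Thus $\tilde p_t^{\,u}\ge p_t^u/2$ coordinatewise, and (7) gives $D_t(\tilde p_t)\ge D_t(p_t)/2$.

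Let $W_f=\sum_{a\ne0}\tilde p_t(a)Q_f^{\pi_t,H}(o,a)$ and $X_f=Q_f^{\pi_t,H}(o,0)-W_f$. The log-odds $\chi_t=\log\frac{q_t}{1-q_t}$ obey
$$\chi_{t+1}-\chi_t=\eta^{(t)}(X_r+\lambda_tX_g)-D_t(\tilde p_t).$$
We have $X_r\le-\alpha$, because $W_r=G$. Since utilities are nonnegative,
$$Q_g^{\pi_t,H}(o,0)\le\tfrac12+\beta+\gamma V_g^{\pi_t,H}(o)=\tfrac12+\beta+\gamma(W_g+q_tX_g).$$
By (5), $W_g\ge B/2-\delta$. Therefore
$$(1-\gamma q_t)X_g\le\tfrac12+\beta-(1-\gamma)W_g\le\beta+\gamma^{H+1}\le2\beta,$$
and $X_g\le3\beta$ whenever $q_t\le1/4$.

We argue by induction from $q_0=1/4$. If $q_t\le1/4$ for all $t<T$, Lemma B.5 gives
$$\chi_T-\chi_0\le\sum_{t<T}\Big[3\beta\eta^{(t)}(\lambda_t-\underline\lambda)-\frac{c_0}2\psi(\kappa_t)\Big].$$
Terms with $\lambda_t\le\underline\lambda$ are nonpositive. So are the others, because for them
$$\frac{c_0}2\psi(\kappa_t)\ge\frac{c_0}{128}\,\eta^{(t)}\lambda_t\delta\min\{1,\eta\underline\lambda\delta\}\ge3\beta\eta^{(t)}\lambda_t.$$
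Hence $q_T\le1/4$. ∎

## C Proof of Theorem 4.1

**We first bound the optimality gap.**

*Short trajectories.* Let one of the four actions at the initial state yield reward $1$ at all times from $H+1$ on, and let all other rewards be zero. Take $g\equiv1$ and $b=0$. The four truncated action values agree, so the policy at the initial state stays uniform and the gap is $3\delta/4$. This proves (a) when $\gamma^{H+1}>1/100$. From now on, assume $\gamma^{H+1}\le1/100$.

*A component that loses utility.* Put
$$\Gamma_1=\min\{\xi/5,\ \delta\},\qquad\Gamma_2=\min\big\{\xi/5,\ c_1B\delta\min\{1,\eta\Delta/48\}\big\},\qquad\Gamma=\max\{\Gamma_1,\Gamma_2\}.$$

If $\Gamma_2\le\Gamma_1$, let $o$ be an absorbing state with reward $1$ and utility $\Gamma/\delta$, and set $\alpha=0$.

If $\Gamma_2>\Gamma_1$, then $\Gamma>\delta$. Use the maze with $\beta=\Gamma/B$ and $\underline\lambda=B/(48\xi)$. Lemma B.6 applies, with $\alpha=\Gamma/(16\xi)$.

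Let $U$ be the largest true utility value at $o$. A policy attaining it has reward value $B(1-\alpha)$ at $o$. In both cases, every iterate satisfies
$$\Gamma/2\le d_t:=U-V_g^{\pi_t,H}(o)\le2\Gamma.\tag{10}$$
Indeed, $d_t=\Gamma$ in the first case. In the second, (3) and $q_t\le1/4$ give $\beta(B-\frac13)\le d_t\le\beta B+\delta$.

*A state that trades reward for utility.* Add an absorbing state $z$. Two of its actions have $(r,g)=(1,0)$, and the other two have $(r,g)=(0,4\xi/B)$. Let $y$ be the total probability of the latter two. Take $\rho$ uniform on $\{o,z\}$ and $b=U/2+\xi\le G$.

A policy that attains $U$ and has $y=1$ has margin $\xi$. With $y=1/2$ it is still feasible. Comparing with this feasible policy,
$$\mathrm{Gap}_T\ge\frac B2\Big(\frac1T\sum_{t<T}y_t-\frac12-\alpha\Big).\tag{11}$$
By (10), the dual signal is
$$\frac{h_t}\xi=2y_t-1-u_t,\qquad u_t=\frac{d_t}{2\xi}+2\gamma^{H+1}y_t\in\Big[\frac\Gamma{4\xi},\frac14\Big].\tag{12}$$

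*The multiplier stays below its cap.* Put $\nu_t=4\xi\lambda_t/B$, $\ell_t=\log\frac{y_t}{1-y_t}$ and $\tilde\eta=4\xi^2\eta_2/B$. Then $\tilde\eta\to0$ as $T\to\infty$, we have $\nu_0=\ell_0=0$, and
$$\ell_{t+1}=\ell_t+\eta(\nu_t-1),\qquad\nu_{t+1}=\mathcal P_{[0,8]}(\nu_t-\tilde\eta h_t/\xi).$$
Equation (12) has three consequences:

- One step raises $\nu_t$ by at most $5\tilde\eta/4$.
- If $\ell_t\ge\log3$, then $h_t>0$.
- If $\ell_t\le-\log3$, then $\nu_{t+1}\ge\min\{8,\nu_t+\tilde\eta/2\}$.

The sequence $\ell_t$ enters $(-\infty,-\log3]$ at a value of at least $-\log3-\eta$. While there, it falls by at most $\eta\sum_{j\ge0}\max\{1-j\tilde\eta/2,0\}\le\eta(1+1/\tilde\eta)$. Hence
$$\ell_t\ge-\log3-2\eta-\eta/\tilde\eta\qquad\text{for all }t.$$

Suppose $\nu_t\ge4$. Then $t>\lfloor1/\tilde\eta\rfloor$, and $\nu$ was at least $11/4$ in each of the preceding $\lfloor1/\tilde\eta\rfloor$ iterations. For large $T$, this gives
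$$\ell_t\ge-\log3-2\eta-\frac\eta{\tilde\eta}+\frac74\eta\lfloor1/\tilde\eta\rfloor\ge\log3,$$
so $h_t>0$. Thus $\nu_t\le4+5\tilde\eta/4<8$ throughout, and the upper projection never acts.

*Conclusion of (a).* It follows that $\lambda_{t+1}\ge\lambda_t-\eta_2h_t$. Therefore
$$\frac1T\sum_{t<T}h_t\ge-\frac{2B}{\xi\eta_2T}=-o(1).$$
By (12), $\frac1T\sum_{t<T}y_t-\frac12\ge\Gamma/(8\xi)-o(1)$. Since $\alpha\le\Gamma/(16\xi)$, (11) gives
$$\liminf_{T\to\infty}\mathrm{Gap}_T\ge\frac{B\Gamma}{32\xi}=\frac1{32}\min\Big\{\frac B5,\ \max\big\{\Delta,\ c_1B\Delta\min\{1,\eta\Delta/48\}\big\}\Big\}.$$
This is at least an absolute constant times $\min\{B,\mathcal F(\Delta)\}$.

**We next bound the constraint violation.** Take $c\le c_1/4$. Use the maze alone, started at $o$, with
$$\beta=c_1\min\{1,\delta\},\qquad\underline\lambda=\frac1{3\beta},\qquad b=\frac B2+\beta B-\xi.$$
The hypotheses of (b) give $\gamma^{H+1}\le\beta\le1/100$, $\eta\underline\lambda\delta\ge1$ and $\xi\le\beta B/4$. Hence Lemma B.6 applies and $0\le b\le G$. Waiting forever has margin $\xi$. By (3), every iterate has
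$$b-V_g^{\pi_t}(o)\ge\beta B-\xi-\beta/3\ge\beta B/4.\qquad∎$$

## D Proof of Theorem 3.1

Put $f_t=r+\lambda_tg$ and $Q_t=Q_{f_t}^{\pi_t,H}$. Since $\xi\le B$, we have $0\le f_t\le R:=3B/\xi$, and $R\delta=3\Delta$.

The primal update gives
$$\eta\langle\pi^\star-\pi_{t+1},Q_t\rangle_s\le\mathrm{KL}_s(\pi^\star\|\pi_t)-\mathrm{KL}_s(\pi^\star\|\pi_{t+1}).\tag{13}$$
Because $|\lambda_{t+1}-\lambda_t|\le\eta_2B$, telescoping gives
$$\sum_{t<T}\big(V_{f_t}^{\pi_{t+1}}(s)-V_{f_t}^{\pi_t}(s)\big)\le RB+T\eta_2B^2.$$
Combining these with Lemma B.3, we obtain for every $s$
$$\frac1T\sum_{t<T}\langle\pi^\star-\pi_t,Q_t\rangle_s\le E:=\frac{\log|A|}{\eta T}+\frac{2RB}T+2\eta_2B^2+6\Delta\min\{1,\eta\Delta\}.$$

Let $e_t$ be given by Lemma B.2, so that $V_{e_t}^{\pi^\star}(\rho)\le3\Delta$. Apply Lemma B.1 to $\pi^\star$ and $\pi_t$ with reward $f_t-e_t$. The law of the trajectory under $\pi^\star$ does not depend on $t$, so averaging gives
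$$\frac1T\sum_{t<T}\big(V_{f_t}^{\pi^\star}(\rho)-V_{f_t}^{\pi_t,H}(\rho)\big)\le3\Delta+BE.\tag{14}$$
Since $\pi^\star$ is feasible and truncation only lowers values, each summand is at least $V_r^\star-V_r^{\pi_t}(\rho)-\lambda_th_t$.

For any $\lambda\in[0,2B/\xi]$, nonexpansiveness of the projection and $|h_t|\le B$ give
$$\frac1T\sum_{t<T}(\lambda_t-\lambda)h_t\le\frac{\lambda^2}{2\eta_2T}+\frac{\eta_2B^2}2.\tag{15}$$
Add (14) and (15), use $-h_t\ge b-V_g^{\pi_t}(\rho)$, and substitute the step sizes. The result is
$$\mathrm{Gap}_T+\lambda\,\mathrm{Vio}_T\le6\mathcal F(\Delta)+\varepsilon_T.$$

Taking $\lambda=0$ bounds the gap. If $\mathrm{Vio}_T>0$, Lemma 2.1 gives $\mathrm{Gap}_T\ge-(B/\xi)\mathrm{Vio}_T$, and taking $\lambda=2B/\xi$ bounds the violation. Corollary 3.1 follows from $\mathcal F(\Delta)\le\Delta+\eta_1B^2\Delta^2$. ∎

## E Proof of Corollary 4.1

For (i), repeat the proof of (14) with $f_t=r$ and $R=1$. The terms in $\eta_2$ disappear. Since $1/\eta^{(t)}$ is nonincreasing, (13) gives
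$$\sum_{t<T}\langle\pi^\star-\pi_{t+1},Q_t\rangle_s\le\frac{\log|A|}{\eta^{(0)}}.$$
The error term of Lemma B.3 is at most $2\delta\min\{1,\eta\delta\}$ at each step, and the stated bound follows.

For (ii), let $\beta=\min\{\frac12,\ c_1\delta\min\{1,\eta\delta/12\}\}$. It suffices to produce a gap of order $\max\{\delta,B\beta\}$. If $\gamma^{H+1}>\min\{1/100,\beta\}$, the first example of Appendix C does this.

Otherwise, use the maze started at $o$, with $\alpha=\beta/2$ and the single reward $(r+g)/2$. The update is then the one in Lemma B.6, with $\lambda_t=1$, $\underline\lambda=1/6$ and all step sizes halved. Hence $q_t\le1/4$. By (3), every iterate has gap at least $\frac\beta4(B-\frac13)\ge B\beta/5$, and $B\beta\ge\delta$ in this case. ∎
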